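# CONTROLLABILITY OF UNREDUCED SYSTEMS AND VOLUME GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian control system is shown to be controllable by arbitrarily small controls if, on each sublevel set of the energy, its data are uniformly bounded, the Lie algebra rank condition holds uniformly, and the volume grows polynomially. The drift need not be recurrent. Consequently, for a proper symmetry group of polynomial growth and a reduced energy with compact sublevel sets, the rank condition alone gives controllability of the unreduced system. This fails for the group Sol. Simple mechanical systems with other symmetry groups and several examples are also treated.

## 1. Introduction

A conservative mechanical system driven by weak actuators is modeled by a Hamiltonian $H$ on a connected symplectic manifold $(M,\omega)$ and an equation

$$\dot x=X_H(x)+\sum_{i=1}^m g_i(x)u_i,\qquad |u|\le\varepsilon. \tag{1.1}$$

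When a Lie group $G$ acts freely and properly on $M$ and preserves $\omega$, $H$ and the $g_i$, this equation projects to the reduced system on $M/G$,

$$\dot{\widetilde x}=X_{\widetilde H}(\widetilde x)+\sum_{i=1}^m\widetilde g_i(\widetilde x)u_i. \tag{1.2}$$

The standard test for controllability with small controls is due to Lobry [15], Bonnard [3], and Lian, Wang, and Fu [14]. It requires the Lie algebra rank condition (LARC) and a recurrent drift, in the sense that every point is nonwandering. Birtea, Puta, and Ratiu [2] verified this recurrence for (1.2) when the momentum map is proper, and when $G$ is compact and there is a proper first integral. In their Remark 3.11 they return to (1.1) for compact $G$ by a theorem of San Martin and Crouch [17], and leave the other cases open. For noncompact groups the test itself breaks down on $M$, since a coasting vehicle does not come back.

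Our purpose is to replace recurrence by a condition on volume. We prove in Theorem 3.4 that (1.1) is controllable for every $\varepsilon>0$ provided that, on each set $\{H<E\}$,

(i) the data, including $H$, are uniformly bounded together with their derivatives;

(ii) (LARC) holds uniformly;

(iii) the volume of balls grows at most polynomially.

No symmetry is involved. Moreover, every path in a given sublevel set can be followed within a bounded distance, in a time linear in its length, and with an arbitrarily small excess of energy.

Suppose now that $\widetilde H$ has compact sublevel sets and that $G$ has polynomial growth, as do the Euclidean, nilpotent and crystallographic groups. Then (i) and (iii) are automatic, and *(LARC) alone implies that the unreduced system is controllable* (Theorem 4.1). For analytic systems it is also necessary. The statement is false for the unimodular solvable group Sol, even when the reduced system is controllable. However, for simple mechanical systems that satisfy (LARC) and have either a compact shape space or force inputs, controllability lifts from (1.2) to (1.1) for every Lie group (Theorem 4.3).

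The case $M=T^*G$ was studied by Manikonda and Krishnaprasad [16], who pass to the unreduced system for noncompact $G$ under the additional hypothesis of equilibrium controllability. Hairer [7] treats conservative systems whose energy has compact level sets. For connected groups of polynomial growth, Lawson's description of maximal subsemigroups [13] offers another approach to lifting, which is not used here.

The closest results without recurrence are those of Burago, Ivanov, and Novikov [4] and of Kryzhevich and Stepanov [12]. They concern bounded incompressible flows in $\mathbb R^n$ with vanishing mean drift and with controls acting in *all* directions. From [4] we take the idea of playing the flux through the boundary of a reachable set against the growth of volume. Here there may be a single control, the drift may be needed to generate the brackets, and no assumption is made on the mean drift. What takes its place is that a Hamiltonian vector field, cut off at high energy, is a sum of uniformly bounded incompressible fields with small supports.

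## 2. Accessibility and flux

This section fixes the setting and collects the local facts used later.

To cover (1.1) and (1.2) together, let $M$ be a connected $n$-dimensional Poisson manifold with a smooth positive density $\mathrm{vol}$ that is preserved by all Hamiltonian vector fields. A symplectic manifold with its Liouville measure is the main example. Integrals are taken with respect to $\mathrm{vol}$ unless another measure is shown. We shall use the linearity of $K\mapsto X_K$ and the identities

$$X_HH=0,\qquad X_{F(H)}=F'(H)X_H,\qquad \int X_K\varphi=0. \tag{2.1}$$

The last one holds for smooth compactly supported $K$ and locally Lipschitz $\varphi$, because $\operatorname{div}X_K=0$.

All data are smooth, but the vector fields need not be complete. Controls are piecewise constant. The system is *controllable* if every point can be steered to every other one. It satisfies (LARC) if the Lie algebra generated by $X_H,g_1,\dots,g_m$ spans each tangent space. The same Lie algebra is generated by the admissible fields

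$$\mathcal Y=\{X_H\pm\varepsilon g_i\mid i=1,\dots,m\}.$$

We need Krener's theorem in the following form; see [11], or the proof of Theorem 8.1 in [1].

**Theorem 2.1.** *Suppose that a family of smooth vector fields satisfies the rank condition near $x$. For every $\delta>0$ there are members $Y_1,\dots,Y_n$ of the family and $t^*\in(0,\delta)^n$ such that*

$$t\longmapsto\Phi_t(x):=e^{t_nY_n}\circ\dots\circ e^{t_1Y_1}(x)$$

*has rank $n$ at $t^*$.*

For a bounded measurable function $f$ and a vector field $Y$, the distribution $Yf$ is defined by $\langle Yf,\rho\rangle=-\int f\operatorname{div}(\rho Y)$. Let $\rho$ be a test function and let $\rho_t$ be the density of the image of $\rho\,\mathrm{vol}$ under $e^{tY}$. Since $\partial_t\rho_t=-\operatorname{div}(\rho_tY)$,

$$\frac d{dt}\int\rho\,(f\circ e^{tY})=\langle Yf,\rho_t\rangle. \tag{2.2}$$

Suppose that $Yf$ is a measure, with total variation $|Yf|$, and that $U,U'$ are open sets with $e^{sY}(U)\subset U'$ for all $s$ between $0$ and $t$. Integrating (2.2) and taking the supremum over test functions on $U$ with $|\rho|\le1$, we obtain

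$$\int_U|f\circ e^{tY}-f|\le C|t|\,|Yf|(U'), \tag{2.3}$$

where $C$ bounds the inverse Jacobians of these maps on $U$.

**Definition 2.2.** *Let $W\subset M$ be open and $0<\eta\le1$. A measurable function $f:W\to[0,1]$ is $\eta$-monotone if*

$$f(e^{tY}x)\ge f(x)-\eta t$$

*whenever $Y\in\mathcal Y$, $t\ge0$, and the arc from $x$ to $e^{tY}x$ lies in $W$. Its flux is $\nu:=X_Hf+2\eta\,\mathrm{vol}$.*

**Lemma 2.3.** *The flux of an $\eta$-monotone function is a nonnegative Radon measure on $W$. For each $Y\in\mathcal Y$, the distribution $Yf$ is a measure and $|Yf|\le2\nu$.*

*Proof.* By (2.2) at $t=0$, the two distributions $(X_H\pm\varepsilon g_i)f+\eta\,\mathrm{vol}$ are nonnegative, so they are Radon measures. Their sum is $2X_Hf+2\eta\,\mathrm{vol}$, which therefore dominates each of them. Hence

$$|(X_H\pm\varepsilon g_i)f|\le2X_Hf+3\eta\,\mathrm{vol}\le2\nu.\qquad\square$$

## 3. Controllability and volume growth

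Fix a Riemannian metric on $M$ and a number $E$, and put $M_E=\{H<E\}$. Distances in $M_E$ are measured along paths contained in $M_E$, and $B(x,r)$ denotes the corresponding open ball. Let $\mathbb B$ be the open unit ball of $\mathbb R^n$.

**Definition 3.1.** *The system (1.1) is uniform below $E$ if there are charts $\psi_x:\mathbb B\to M$ with $\psi_x(0)=x$, one for each $x\in M_E$, such that the following hold with constants independent of $x$.*

*(U1) The pull-backs of the metric, the density, the Poisson tensor, $H$, and the $g_i$ are bounded in $C^k(\mathbb B)$ for every $k$. The pulled-back metric and density are bounded below by positive multiples of the Euclidean ones.*

*(U2) There are $s\in\mathbb N$ and $c>0$ such that, in each chart, some $n$ brackets of $X_H,g_1,\dots,g_m$ of length at most $s$ have a determinant of absolute value at least $c$ at $0$.*

*The set $M_E$ has polynomial growth if there are $C>0$ and $d\in\mathbb N$ such that $\mathrm{vol}\,B(x,R)\le CR^d$ for all $x\in M_E$ and $R\ge1$.*

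Observe that (U1) forces $H$ to be bounded below.

In the next two statements the system is uniform below $E$ and $M_E$ has polynomial growth. Constants may depend on the system, on $\varepsilon$, and on the energy levels and small radii that have been fixed. They never depend on base points, on $f$, on $\eta$, or on $R$.

For $E_1<E$, the bound on $dH$ shows that balls of a sufficiently small fixed radius centered in $\{H\le E_1\}$ are relatively compact in $M_E$. In the charts these balls are uniformly comparable to Euclidean balls.

The second part of the next lemma is a weak form of the Poincaré inequality for Hörmander vector fields [9]. We include a proof because the uniformity matters.

**Lemma 3.2.** *Let $E_1<E$ and $r>0$. There are $r_1\in(0,r)$ and $v,C>0$ such that the following hold whenever $H(x)\le E_1$.*

*(a) There are open sets $U^+,U^-\subset B(x,r)$ of volume at least $v$ such that $x$ can be steered to each point of $U^+$, and each point of $U^-$ to $x$, in time at most $1$ and within $B(x,r)$.*

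*(b) Every $\eta$-monotone function $f$ on $M_E$, with flux $\nu$, satisfies*

$$\int_{B(x,r_1)}\int_{B(x,r_1)}|f(y)-f(y')|\le C\,\nu(B(x,r)).$$

*Proof.* Choose $\sigma\in(0,1/2)$ such that $\psi_x(\sigma\mathbb B)\subset B(x,r)$ for all these $x$. Let $\mathfrak F$ be the closure of the set of pulled-back families $\psi_x^*\mathcal Y$, for locally uniform convergence of all derivatives. By (U1) it is compact. By (U2) each of its members satisfies the rank condition near $0$. Both assertions survive a decrease of $r_1$ and $v$, so it suffices to find constants that work in a neighborhood of a given member of $\mathfrak F$.

Apply Theorem 2.1 to this member at $0$. Take $t^*$ so small that $\sum t^*_j<1$ and all the arcs lie in $\frac\sigma2\mathbb B$. By the inverse function theorem with parameters, the image of a small neighborhood of $t^*$ under $t\mapsto\Phi_t(0)$ contains a ball of fixed radius for all nearby families. This gives $U^+$. The fields $-Y$ give $U^-$ in the same way.

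For (b), put $\Psi_t=\Phi_{t^*}^{-1}\circ\Phi_t$, so that $\Psi_{t^*}$ is the identity. The inverse function theorem gives a bounded neighborhood $T$ of $t^*$ and $\sigma_1>0$ with the following property. For all nearby families and all $y\in\sigma_1\mathbb B$, the map $t\mapsto\Psi_t(y)$ is a diffeomorphism, with bounded Jacobian, from $T$ onto a set containing $\sigma_1\mathbb B$, and its $2n$ arcs lie in $\sigma\mathbb B$. Hence

$$\int_{\sigma_1\mathbb B}\int_{\sigma_1\mathbb B}|f(y')-f(y)|\,dy'\,dy\le C\int_T\int_{\sigma_1\mathbb B}|f(\Psi_ty)-f(y)|\,dy\,dt.$$

Split the last difference along the $2n$ arcs, change variables to the initial point of each arc, and apply (2.3). The right side is at most $C\sum_{Y\in\mathcal Y}|Yf|(B(x,r))$. Lemma 2.3 now gives (b) for any $r_1<r$ with $B(x,r_1)\subset\psi_x(\sigma_1\mathbb B)$. $\square$

The Hamiltonian structure enters through the following estimate.

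**Proposition 3.3.** *Let $E_1<E$. There is $C>0$ such that the flux of every $\eta$-monotone function on $M_E$ satisfies*

$$\nu\big(B(o,R)\cap\{H\le E_1\}\big)\le C\left(\frac1R+\eta R^d\right)$$

*for all $o\in M_E$ and $R\ge1$.*

*Proof.* Write $N(e,R)=\nu(B(o,R)\cap\{H\le e\})$. We shall show that, for $e<e'<E$,

$$N(e,R)\le CR^d, \tag{3.1}$$

$$N(e,R)\le\frac CR\,N(e',3R)+C\eta R^d. \tag{3.2}$$

Let $e^*=(e+e')/2$. Choose a smooth nonincreasing function $F$ with $F'=-1$ on $(-\infty,e]$ and $F=0$ on $[e^*,\infty)$, and put $K=F(H)$. By (U1), $K$ and $dK$ are bounded. This is where the lower bound on $H$ is needed.

Choose $r\le1/2$ so small that $B(x,r)$ is relatively compact in $M_E$ and contained in $\{H\le e'\}$ whenever $H(x)\le e^*$. Let $r_1$ be given by Lemma 3.2 for the level $e^*$ and this $r$. Take a maximal $r_1/2$-separated set $\{x_k\}$ in $\{H\le e^*\}$, and put $B_k=B(x_k,r_1)$.

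The balls $B(x_k,r_1/4)$ are disjoint and their volumes are bounded below. By the growth hypothesis, every ball contains only finitely many $x_k$, and the balls $B(x_k,r)$ have uniformly bounded overlap. The balls $B(x_k,r_1/2)$ cover $\{H\le e^*\}$. Hence there are smooth functions $0\le\theta_k\le1$, compactly supported in $B_k$ and with uniformly bounded gradients, whose sum is $1$ on $\{H\le e^*\}$. Therefore

$$F'(H)X_H=X_K=\sum_kX_{\theta_kK}, \tag{3.3}$$

and the fields $X_{\theta_kK}$ are uniformly bounded and supported in $B_k$.

Now set

$$\varphi=\min\big\{1,\ (2-\operatorname{dist}(o,\cdot)/R)_+\big\},\qquad\rho=-F'(H)\,\varphi.$$

Then $|d\varphi|\le1/R$ almost everywhere. The function $\rho$ is nonnegative and equals $1$ on $B(o,R)\cap\{H\le e\}$. It is locally Lipschitz, and its support is compact in $M_E$ because it is covered by finitely many $B_k$. Since $X_Hf$ is a measure and $f$ is bounded, smoothing shows that $\rho$ may be used as a test function. By (2.1),

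$$N(e,R)\le\int\rho\,d\nu=-\int f\,X_H\rho+2\eta\int\rho\le\int f\,X_K\varphi+C\eta R^d. \tag{3.4}$$

The function $fX_K\varphi$ is bounded and vanishes almost everywhere outside $B(o,2R)$. This proves (3.1).

To prove (3.2), let $f_k$ be the mean of $f$ on $B_k$. By (2.1), $\int X_{\theta_kK}\varphi=0$ for every $k$. So (3.3) and Lemma 3.2(b) give

$$\int f\,X_K\varphi=\sum_k\int(f-f_k)\,X_{\theta_kK}\varphi\le\frac CR\sum_k\int_{B_k}|f-f_k|\le\frac CR\sum_k\nu(B(x_k,r)).$$

The sums run over those $k$ for which $B_k$ meets $B(o,2R)$. The corresponding balls $B(x_k,r)$ lie in $B(o,3R)\cap\{H\le e'\}$ and have bounded overlap. Together with (3.4), this proves (3.2).

Finally, fix levels $E_1=e_0<e_1<\dots<e_{d+1}<E$. Applying (3.2) $d+1$ times and then (3.1), we find

$$N(E_1,R)\le CR^{-d-1}N(e_{d+1},3^{d+1}R)+C\eta R^d\le\frac CR+C\eta R^d.\qquad\square$$

We can now prove the main result.

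**Theorem 3.4.** *Suppose that (1.1) is uniform below $E$ and that $M_E$ has polynomial growth. For every $\varepsilon>0$ and $E_0<E$ there is $C>0$ with the following property. If $\gamma$ is a path of length $\ell$ in $\{H\le E_0\}$, then its initial point can be steered to its final point, with $|u|\le\varepsilon$ and in time at most $C(1+\ell)$. The trajectory stays in $M_E$ and within distance $C$ of $\gamma$.*

*In particular, if the two hypotheses hold for every $E$, then (1.1) is controllable for every $\varepsilon>0$.*

*Proof.* We first join nearby points in a uniformly bounded time. Fix $E_1\in(E_0,E)$ and $r\le1$ such that $B(x,r)\subset\{H\le E_1\}$ whenever $H(x)\le E_0$. Let $r_1$ be given by Lemma 3.2 for this $r$.

Take $x,y\in\{H\le E_0\}$ at distance less than $r_1/2$. Apply Lemma 3.2(a), with radius $r_1/2$, at $x$ and at $y$. We obtain open sets $U^+,U^-\subset B(x,r_1)$, of volume at least a fixed $v>0$, such that $x$ can be steered to every point of $U^+$ and every point of $U^-$ can be steered to $y$. Each of these transfers takes time at most $1$.

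For $z\in M_E$, let $\tau(z)\in[0,\infty]$ be the infimum of the durations of the trajectories in $M_E$ that start in $U^+$ and end at $z$. Flows are open maps, so the sets $\{\tau<t\}$ are open. Also $\tau(e^{tY}z)\le\tau(z)+t$ along admissible arcs in $M_E$. Thus

$$f=(1-\eta\tau)_+$$

is $\eta$-monotone and equals $1$ on $U^+$.

If $f$ vanished on all of $U^-$, then Lemma 3.2(b) and Proposition 3.3 would give

$$v^2\le C\,\nu(B(x,r))\le C'\left(\frac1R+\eta R^d\right)\qquad\text{for all }R\ge1.$$

Choose first $R$ and then $\eta$ so that this inequality is false. The choice does not depend on $x$ and $y$. It follows that $\tau<1/\eta$ at some point of $U^-$. Hence $x$ can be steered to $y$ within $M_E$ in time at most $2+1/\eta$.

Now divide $\gamma$ into at most $1+4\ell/r_1$ arcs of length at most $r_1/4$ and join their endpoints in succession. This gives the bound on the time. The admissible velocities are bounded on $M_E$, so each piece of the trajectory stays within a bounded distance of its starting point on $\gamma$.

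For the last assertion, any two points of $M$ are joined by a smooth path, and $H$ is bounded on that path. $\square$

**Remark 3.5.** The lower bound on $H$ cannot be dropped. On $T^*\mathbb R$, the system with $H=p$ and $g_1=\partial_p$ meets all the other requirements, but $\dot q=1$. Nor can (U2) be weakened to (LARC). For $\ddot q=u/(1+q^2)$, the work done by the control during a monotone motion is at most $\pi\varepsilon$ in absolute value, so a fast particle never turns around.

**Remark 3.6.** Example 4 below shows that the theorem fails for exponential growth, however small the rate. We do not decide the case of intermediate growth.

## 4. Controllability of the unreduced system

A Lie group $G$, not necessarily connected, has *polynomial growth* if for every compact $\Omega\subset G$ the left Haar measure of $\Omega^k$ is bounded by a polynomial in $k$. Compact, abelian, nilpotent, Euclidean and crystallographic groups have this property. By the theorem of Guivarc'h [6] and Jenkins [8], a connected Lie group has polynomial growth exactly when every $\operatorname{ad}_\xi$ has purely imaginary spectrum, and otherwise it grows exponentially.

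**Theorem 4.1.** *Let a Lie group $G$ of polynomial growth act properly on $M$, preserving the Poisson bracket, the density, $H$, and the $g_i$. Suppose that all the sets $\{\widetilde H\le E\}\subset M/G$ are compact. If (1.1) satisfies (LARC), then it is controllable on $M$ for every $\varepsilon>0$, and the conclusions of Theorem 3.4 hold for every invariant metric and every $E$.*

*If the data are real analytic, (LARC) is also necessary for controllability.*

*Proof.* The action is proper, so there is an invariant Riemannian metric. Fix one, fix $E$, and choose a compact set $D$ with $G\cdot D=\{H\le E\}$.

At the points of $D$ take normal coordinates of a fixed small radius, rescaled to $\mathbb B$. By compactness they satisfy (U1), and by (LARC) and compactness they satisfy (U2). Translating a chart by an element of $G$ does not change the pulled-back data. So the system is uniform below $E$.

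To estimate the growth, choose $r>0$ such that the closed $r$-neighborhood $D'$ of $D$ in $M$ is compact. The set $\Omega=\{h\in G\mid hD\cap D'\ne\emptyset\}$ is compact by properness. If a point of $hD$ and a point of $h'D$ are at distance at most $r$, then $h^{-1}h'\in\Omega$. By subdividing paths in $M_E$, we get

$$B(x,R)\subset h\,\Omega^kD\qquad\text{for }x\in hD\cap M_E,\quad k=\lceil R/r\rceil.$$

Let $O$ be a compact symmetric neighborhood of the identity. Take a maximal family of elements $h_j\in\Omega^k$ for which the sets $h_jO$ are disjoint. These sets lie in $(\Omega\cup O)^{k+1}$, so their number is bounded by a polynomial in $k$. By maximality, the sets $h_jO^2D$ cover $\Omega^kD$, and they all have the same finite volume. Thus $M_E$ has polynomial growth, and Theorem 3.4 applies.

Conversely, the vector fields of a controllable system have a single orbit. In the analytic case, Nagano's theorem [1, Chapter 5] says that the tangent spaces of an orbit are spanned by the Lie algebra of the system. This gives (LARC). $\square$

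**Remark 4.2.** The theorem adds information even when the drift is recurrent. Let $H$ have compact sublevel sets on $M$, and assume (LARC). Apply the theorem to the maximal abelian covering of $M$, with $G=H_1(M,\mathbb Z)$. It follows that *every path in $M$ is homologous, with fixed endpoints, to a trajectory with $|u|\le\varepsilon$*. Recurrence alone does not imply this, as a nonzero constant drift on a torus shows.

For simple mechanical systems, two classical devices, the Jacobi metric and time reversal, allow us to treat the other groups as well. Let $G$ act freely and properly by isometries on a connected Riemannian manifold $Q$, and let

$$M=T^*Q,\qquad H(q,p)=\tfrac12|p|^2+V(q),$$

with $V$ invariant. A vector field on $M$ is a *force* if it is the vertical lift of a one-form on $Q$.

**Theorem 4.3.** *Let $G$ be any Lie group, let the $g_i$ be invariant, and assume (LARC) on $T^*Q$. Suppose that either*

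*(a) $Q/G$ is compact, or*

*(b) all the $g_i$ are forces.*

*Then (1.1) is controllable if and only if (1.2) is. If, in addition, $G$ is unimodular and $\widetilde H$ has compact sublevel sets, then both systems are controllable for every $\varepsilon>0$.*

*Proof.* Controllability obviously passes to the quotient. Assume that (1.2) is controllable. Let $A^+(x)$ be the interior of the set reachable from $x$, and $A^-(x)$ the interior of the set from which $x$ is reachable. These sets are nonempty by Theorem 2.1. They are invariant under the admissible flows in forward and in backward time, respectively. Since reduced trajectories lift to $M$, each of them meets every $G$-orbit.

(a) Let $V$ attain its maximum $V_0$ at $q_0$. Given $x,y\in M$, choose $q,q'\in G\cdot q_0$ with $(q,0)\in A^+(x)$ and $(q',0)\in A^-(y)$. If $q=q'$ we are done.

Otherwise, for $\delta>0$, multiply the metric of $Q$ by $V_0+\delta-V$. This Jacobi metric is invariant, and it is complete because $Q/G$ is compact. By the Hopf–Rinow theorem it has a geodesic from $q$ to $q'$. After a change of parameter, this geodesic gives a trajectory of $X_H$ with energy $V_0+\delta$. At both of its ends $|p|^2=2\delta$. For small $\delta$ it therefore starts in $A^+(x)$ and ends in $A^-(y)$, so $y$ is reachable from $x$.

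(b) If $(q(t),p(t))$ is a trajectory with control $u(t)$, then $(q(-t),-p(-t))$ is a trajectory with control $u(-t)$. Hence reachability between rest states $(q,0)$ is an equivalence relation on $Q$.

The set $A^+(q,0)$ contains a rest state, from which $(q,0)$ can be reached. By forward invariance it contains $(q,0)$ itself. The equivalence classes are therefore open, and there is only one because $Q$ is connected. Every state can be steered to a rest state and reached from a rest state, so (1.1) is controllable.

Finally, if $G$ is unimodular, the quotient of the Liouville measure by the Haar measure is a smooth density on $M/G$ preserved by all reduced Hamiltonian fields (compare [10]). The rank condition passes to the quotient. Theorem 4.1, applied to $M/G$ with the trivial group, shows that (1.2) is controllable. $\square$

In particular, for a left-invariant kinetic energy and left-invariant control fields on the cotangent bundle of any connected unimodular group, (LARC) implies controllability.

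## 5. Examples

The first three examples are applications, and the last two show the role of growth.

**Example 1.** Consider $N$ charged particles of unit mass in $\mathbb R^k$, joined into a chain by linear springs. They move in a potential $V$ and a magnetic field, that is, a closed two-form with matrix $\mathsf B$. We assume only that $V$ and $\mathsf B$ are bounded together with all their derivatives. A force $u\in\mathbb R^k$ acts on the first particle:

$$\dot q_j=v_j,\qquad\dot v_j=-\frac{\partial U}{\partial q_j}+\mathsf B(q_j)v_j+\delta_{j1}u,$$

where

$$U=\frac12\sum_{j=1}^{N-1}|q_{j+1}-q_j|^2+\sum_{j=1}^NV(q_j).$$

The drift is Hamiltonian for the magnetic symplectic form, with $H=\frac12\sum|v_j|^2+U$, and the Liouville measure is the Lebesgue measure. On $M_E$ the velocities and the differences $q_{j+1}-q_j$ are bounded. Thus (U1) holds in translated Euclidean charts, and $\mathrm{vol}\,B(x,R)\le CR^k$.

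Order the variables in blocks $(y_1,\dots,y_{2N})=(v_1,q_1,\dots,v_N,q_N)$. The block $y_a$ enters the equation for $y_{a+1}$ with the identity matrix as coefficient, and it enters no later equation. By induction,

$$\operatorname{ad}_{X_H}^{\,a-1}\partial_{y_1}=\pm\,\partial_{y_a}\quad\text{modulo }\partial_{y_1},\dots,\partial_{y_{a-1}}.$$

These brackets have determinant $\pm1$, which proves (U2).

By Theorem 3.4, an arbitrarily weak force at one end steers the chain between any two states, however strong and disordered the fields are. In general this system has no symmetry and is not reversible. Its drift already fails to be recurrent for $V=0$ and $\mathsf B=0$.

**Example 2.** Let $\Lambda\subset\mathbb R^2$ be a lattice and $\mathcal G$ the Green function of $\mathbb R^2/\Lambda$. It is analytic off $\Lambda$ and behaves like $-\frac1{2\pi}\log|z|$ near $0$. The motion of $N\ge2$ doubly periodic arrays of point vortices with circulations $\Gamma_j>0$ is described by

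$$M=\{z\in(\mathbb R^2)^N\mid z_j-z_l\notin\Lambda\text{ for }j\ne l\},$$

$$\omega=\sum_j\Gamma_j\,dx_j\wedge dy_j,\qquad H=\sum_{j<l}\Gamma_j\Gamma_l\,\mathcal G(z_j-z_l).$$

The group $\Lambda^N$ acts by translations, and $\widetilde H$ has compact sublevel sets. We add a control to the velocity of the first array only, so that $g_1=\partial_{x_1}$ and $g_2=\partial_{y_1}$.

Suppose that a covector $(\lambda_1,\dots,\lambda_N)$ annihilates the Lie algebra at $z$. Then $\lambda_1=0$. Bracketing $X_H$ repeatedly with $g_1$ and $g_2$ shows that all derivatives of positive order of

$$\zeta\longmapsto\sum_{j\ge2}\lambda_j\cdot\nabla^\perp\mathcal G(z_j-\zeta)$$

vanish at $\zeta=z_1$. This analytic function is therefore constant on its connected domain. It is unbounded near $z_j$ unless $\lambda_j=0$. Hence (LARC) holds.

By Theorem 4.1, arbitrarily small controls bring the marked vortices to any configuration in $M$. Thus one prescribes the cell of the plane in which each vortex ends, as well as its position on the torus. For finitely many vortices in the plane and controls of unrestricted size, see Dorsz and Glass [5].

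**Example 3.** A rigid body carrying rotors of constant relative speed, in empty space or in an ideal fluid, has phase space $T^*SE(3)$ and reduced Hamiltonian

$$\widetilde H(\mu)=\tfrac12\langle\mu-\mu_0,\ \mathbb I^{-1}(\mu-\mu_0)\rangle.$$

Here $\mathbb I$ is positive definite and $\mu_0$ is the momentum of the rotors. Thrusters fixed in the body give invariant analytic fields $g_i$. By Theorem 4.1, for any number and placement of thrusters, position, attitude and velocity are jointly controllable by arbitrarily small two-sided thrust if and only if (LARC) holds on $T^*SE(3)$.

**Example 4.** Consider a free particle in the hyperbolic plane with metric $dz^2+e^{2\kappa z}dx^2$, $\kappa>0$, and a force tangent to the horocycles $z=\text{const}$. With $a=p_z$ and $b=e^{-\kappa z}p_x$, we have $H=\frac12(a^2+b^2)$ and

$$\dot x=e^{-\kappa z}b,\qquad\dot z=a,\qquad\dot a=\kappa b^2,\qquad\dot b=-\kappa ab+u.$$

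The field $g_1=\partial_b$ and the brackets

$$[g_1,X_H]=e^{-\kappa z}\partial_x+2\kappa b\,\partial_a-\kappa a\,\partial_b,\qquad[g_1,[g_1,X_H]]=2\kappa\,\partial_a,\qquad[\partial_a,X_H]=\partial_z-\kappa b\,\partial_b$$

span every tangent space.

The system and the metric $dz^2+e^{2\kappa z}dx^2+da^2+db^2$ are invariant under the group of orientation-preserving affine maps of the line. The first part of the proof of Theorem 4.1, which does not use growth, shows that the system is uniform below every $E$. Balls in $M_E$ have volume $O(e^{\kappa R})$. Yet $a$ never decreases, so the system is not controllable, however small $\kappa$ is.

**Example 5.** In Example 4 the obstruction is already visible in the reduced system. We now give one that appears only in the unreduced system. The unimodular group $G=\mathrm{Sol}$ acts on $\mathbb R^3$ by

$$(\alpha,\beta,\gamma)\cdot(x,y,z)=(\alpha+e^{-\gamma}x,\ \beta+e^{\gamma}y,\ \gamma+z).$$

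The lifted action on the symplectic manifold $M=\{p_x>0\}\subset T^*\mathbb R^3$ is free and proper. The invariant functions

$$a=\log p_x-z,\qquad b=e^zp_y,\qquad c=p_z$$

identify $M/G$ with $\mathbb R^3$. Put $H=\frac12(a^2+b^2+c^2)$, so that $\widetilde H$ has compact sublevel sets.

Hamilton's equations give $\dot x=a/p_x$, $\dot p_x=0$ and $\dot p_z=a-b^2$. Therefore the function $s=x-p_z/p_x$ satisfies

$$X_Hs=\frac{b^2}{p_x}=e^{-a-z}b^2\ge0.$$

In the global coordinates $(s,y,z,a,b,c)$, the group acts on $(s,y,z)$ as it does on $(x,y,z)$. Take the five invariant control fields

$$e^z\partial_y,\qquad\partial_z,\qquad\partial_a,\qquad\partial_b,\qquad\partial_c.$$

They span $\ker ds$, and $[\partial_b,[\partial_b,X_H]]s=2e^{-a-z}\ne0$. So (LARC) holds on $M$.

The reduced drift is $\dot a=-c$, $\dot b=bc$, $\dot c=a-b^2$. It preserves $\widetilde H$ and the measure $e^a\,da\,db\,dc$, so it is recurrent, and the reduced system is controllable for every $\varepsilon>0$. On the other hand, $s$ is nondecreasing along every trajectory of the unreduced system. That system is therefore not controllable, even with controls of unrestricted size. Thus the growth hypothesis of Theorem 4.1 cannot be replaced by unimodularity and solvability.
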